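# Tricritical scaling in random (2+p)-XORSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random (2+p)-XORSAT a fraction $p$ of the parity equations contain three variables and the others contain two. We determine the width $N^{-1/\nu}$ of the critical window for every $p$, up to logarithmic factors when $p\le1/4$. The exponent is $\nu=3$ for $p<1/4$, $\nu=5/2$ at $p=1/4$, and $\nu=2$ for $p>1/4$. The continuously varying exponents suggested by simulations therefore do not occur. At the tricritical point an instance is satisfiable with probability $N^{-7/60}$, up to powers of $\log N$. The number of independent hyper-loops divided by $N^{1/5}$, and the number of frozen variables divided by $N^{4/5}$, converge to the maximum and the maximizer of an integrated Brownian motion with quartic drift. For mixtures of bounded length obeying a concavity condition, we obtain a sequence of multicritical classes with $\nu=3,\frac52,\frac73,\dots$

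## I. Introduction

A random constraint satisfaction problem with $N$ variables and $\gamma N$ constraints typically loses its solutions near a critical density $\gamma_c$. For finite $N$ this happens over a window of width $N^{-1/\nu}$. The exponent is 3 for random 2-SAT [3], and Wilson [4] showed that it is at least 2 in a large family of models. Mixtures of clauses of lengths two and three were introduced to learn how critical behavior changes when a continuous transition turns discontinuous [2].

Leone, Ricci-Tersenghi and Zecchina [1] posed this question for parity equations. They located the change of order at $p=1/4$, $\gamma=2/3$, and found that satisfiable and unsatisfiable instances coexist below the threshold. Their simulations gave $\nu=3$ for $p\le 1/4$ and values strictly between 2 and 3 for $1/4<p\le1/2$. They suggested that each such $p$ has its own universality class.

The thresholds have since been proved, first for equations of one length [5] and then, through a general rank formula, for mixtures [6]. For $p=0$ the probability of satisfiability in the window is of order $N^{-1/12}$ [7,8]. For a single length $k\ge3$, Goswami [9] found a Gaussian window of width $N^{-1/2}$ in a configuration model.

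The closest work on the tricritical point concerns unit propagation, which Darling and Norris [10] analyzed on Poisson hypergraphs. Goldschmidt [11] proved that its exploration walk has Brownian limits on the scales $N^{2/3},N^{4/5},N^{6/7},\dots$ Related exponents govern critical leaf removal on graphs [12]. Unit propagation finds only some consequences of a linear system, however, so it does not by itself determine rank or satisfiability.

In this paper we find $\nu$ for all $p$ and describe the tricritical window. There the number of hyper-loops is governed by the *integral* of the exploration walk. Satisfiability requires this integral to stay negative over all scales from $N^{2/3}$ to $N^{4/5}$. Sinai's persistence exponent $1/4$ [13] then gives
$$N^{-1/12}\,\big(N^{4/5}/N^{2/3}\big)^{-1/4}=N^{-7/60}.$$
The link between the walk and the rank is a heat-equation inequality valid for every binary matrix. Using unit equations as an external field follows the Maxwell construction of coding theory [14]. The differential inequalities are in the spirit of interpolation [15] and of the Hamilton–Jacobi approach to mean-field models [16].

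## II. Model definition and outline of the results

Fix $d$. For $2\le k\le d$, draw $\beta_kN$ independent equations over $\mathbb F_2$, each on a uniform set of $k$ variables, with independent fair right-hand sides. Repeated equations are allowed. The (2+p) model has $\beta_2=\gamma(1-p)$ and $\beta_3=\gamma p$, up to rounding.

We identify a system $A$ with the rows of its matrix. A *hyper-loop* is a set of rows with zero sum. The number of independent hyper-loops is $F(A)=\#\text{rows}-\operatorname{rank}A$, and
$$P_{SAT}=\mathbb E\,2^{-F}.$$
Variable $i$ is *frozen* if the unit vector $e_i$ is in the row space. Let $x(A)$ be the frozen fraction, which is the magnetization of the ferromagnetic model of [1].

Put $\beta(z)=\sum_k\beta_kz^k$. The rank formula [6, Theorem 1.1], for Poisson variable degrees, gives in probability and in mean
$$F/N\to\max_{[0,1]}\Psi,\qquad \Psi(z)=\beta(z)-z-(1-z)\log(1-z).\tag{1}$$
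To pass from the form in [6] to this one, maximize $\beta(y)+(z-y)\beta'(y)-z-(1-z)\log(1-z)$ over $y$ and $z$ in the two possible orders.

**Critical mixtures.** Fix $\beta^\circ(z)=\sum_{k=2}^d\beta^\circ_kz^k$, with nonnegative coefficients, such that
$$\beta_2^\circ=\tfrac12,\qquad (1-z)(\beta^\circ)''(z)<1\quad(0<z<1).\tag{2}$$
Let $r$ be the largest integer such that $\beta_k^\circ=1/(k(k-1))$ for $2\le k\le r$. These are the weights of Luby's soliton distribution [17]. Set
$$b=\frac1{r(r+1)}-\beta^\circ_{r+1}>0,\qquad \delta=N^{-1/(2r-1)}.$$
We assume, for fixed real $\lambda_k$, that
$$\beta_k=\beta_k^\circ+(\lambda_k+o(1))\,\delta^{r+1-k}\quad(3\le k\le r),\qquad \beta_k\to\beta_k^\circ\quad(r<k\le d).\tag{3}$$
The critical (2+p) model has $r=2$ for $p<1/4$. At $p=1/4$ it has $r=3$ and $b=1/12$.

**Theorem 1.** *Assume (2) and (3). Put $\varepsilon=1-2\beta_2$ and $\bar\varepsilon=\max(\varepsilon,\delta^{r-1})$. For each fixed $C_0$, uniformly in $-C_0\delta^{r-1}\le\varepsilon\le1$,*
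$$P_{SAT}=\min\big(\bar\varepsilon^{\,1/4},\,N^{1/12}\,\bar\varepsilon^{\,1/2}\big)\,(\log N)^{O(1)},$$
*where the exponent $O(1)$ is bounded in absolute value. If $\varepsilon\le-5\delta^{r-1}\log^2N$, then $P_{SAT}\le e^{-c\log^2N}$ for large $N$.*

Thus, up to logarithms, the window has width $\delta^{r-1}$, and inside it
$$\nu=\frac{2r-1}{r-1},\qquad P_{SAT}=N^{-\frac{4r-5}{12(2r-1)}}(\log N)^{O(1)} .$$
The exponent of $P_{SAT}$ is $1/12$ for $r=2$ and $7/60$ for $r=3$. For $r=3$, the law $\varepsilon^{1/4}$ of [1] holds down to $\varepsilon=N^{-1/3}$. A square-root law then takes over until $\varepsilon=N^{-2/5}$.

Let $B$ be standard Brownian motion and $Y(t)=\int_0^tB$.

**Theorem 2.** *Assume (2) and (3) with $r\ge3$, and let $\beta_2=\frac12+(\lambda_2+o(1))\delta^{r-1}$. Then $\big(F/(N\delta^{r+1}),\,x/\delta\big)$ converges in law to the maximum and the maximizer of*
$$Y(t)+\sum_{k=2}^r\lambda_kt^k-b\,t^{r+1},\qquad t\ge0.$$

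The maximizer is almost surely unique [18, Lemma 2.6]. For $p=\frac14+\mu N^{-1/5}$ and $2\gamma(1-p)=1+\lambda N^{-2/5}$, the theorem gives
$$N^{-1/5}F\ \Rightarrow\ \max_{t\ge0}\Big[Y(t)+\frac\lambda2t^2+\frac{8\mu}9t^3-\frac{t^4}{12}\Big].\tag{4}$$

For $p>1/4$, let $P_N(m)$ be the probability of satisfiability with $m$ equations, of which $\lfloor pm\rfloor$ are triples. Let $\gamma_c=\sup\{\gamma:\max\Psi=0\}$.

**Theorem 3.** *Fix $1/4<p\le1$. There are $P_0>0$ and integers $m_N\sim\gamma_cN$ such that, whenever $\sqrt N\ll k_N\ll N$,*
$$P_N(m_N-k_N)\to P_0,\qquad P_N(m_N+k_N)\to0 .$$
*Moreover $|P_N(m+1)-P_N(m)|\le CN^{-1/2}$ when $m/N$ lies in a fixed compact subset of $(0,\infty)$. Hence $\nu=2$.*

Throughout, $\nu$ refers to the width of the window. In [1] that width was estimated from the inverse slope of $P_{SAT}$ at $\gamma_c$.

We use Sinai's theorem [13] in the form
$$cT^{-1/4}\le\mathbb P(Y\le1\text{ on }[0,T])\le CT^{-1/4},\qquad T\ge1.\tag{5}$$
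We also use the Harris inequality: decreasing functions of a Poisson process are positively correlated. The constants $c,C>0$ may change from line to line, and $N$ is large.

## III. Statistical mechanics analysis

### A. Adding short equations

In this subsection $A$ is any fixed system. Call $i$ and $j$ equivalent if $e_i+e_j$ is in its row space. The frozen variables, if any, form one class. Put
$$\pi(A)=\sum_{\text{classes }\mathcal C}(|\mathcal C|/N)^2 .$$
The quantities $F$, $x$ and $\pi$ increase when rows are added.

Let $U_g$ contain each $e_i$ a Poisson$(g/N)$ number of times. Let $V_v$ contain each $e_i+e_j$, $i<j$, a Poisson$(v/N^2)$ number of times. We regard them as independent processes in $g$ and $v$. They produce rows lying in the current row space at rates $x$ and $(\pi-1/N)/2$. Such rows leave the row space unchanged, which gives the following fact.

**(P)** *Given the trajectory of the row space, the increase of $F$ is Poisson with mean the integral of that rate.*

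Define
$$I(g)=\int_0^gx(A+U_h)\,dh,\qquad \varphi_A(g)=\mathbb E I(g)=\mathbb EF(A+U_g)-F(A).$$
The function $\varphi_A$ depends only on the row space of $A$, and increases with it.

A class hit by $U_g$ becomes frozen. Let $y\le\sqrt\pi$ be the relative size of the largest class. From $1-e^{-z}\ge z/(1+z)$ and $z-1+e^{-z}\ge z^2/(2+z)$ we get
$$\mathbb Ex(A+U_g)\ge\frac{g\pi}{1+gy},\qquad \varphi_A(g)\ge\frac{g^2\pi}{2+gy},\qquad g\sqrt\pi\le2+\varphi_A(g).\tag{6}$$

For $q>0$ put $W(g,v)=\mathbb E\,q^{F(A+U_g+V_v)-F(A)}$.

**Lemma 1.** $W(g,0)=\mathbb Ee^{(q-1)I(g)}\le q^{\varphi_A(qg)}\le e^{(q-1)\varphi_A(qg)}$.

*Proof.* The equality is (P). Let $f=F(A+U_g)-F(A)$, and tilt the law of $U_g$ by $z^f$. The tilted law is stationary for a birth and death dynamics with unit death rates and birth rates between $g/N$ and $zg/N$. It therefore lies stochastically between the laws of $U_g$ and $U_{zg}$.

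For $z$ between 1 and $q$, the tilted mean of $f$ is thus at most $\varphi_A(qg)$ if $q>1$, and at least $\varphi_A(qg)$ if $q<1$. This mean equals $z\,\partial_z\log\mathbb Ez^f$. Integrate from 1 to $q$. ∎

**Lemma 2.** *Let $0<a<1$ and let $\xi$ be standard normal.*

(a) *If $q=1+a$, then $W(g,v)\le\mathbb E\,W(|g+\xi\sqrt{v/a}|,0)$.*

(b) *If $q=1-a$ and $y\ge0$, then $W(g,v)\le e^{av(y^2+1/N)/2}\,W(g+vy,0)$.*

*Proof.* Write $\langle\cdot\rangle$ for expectation with the weight $q^{F-F(A)}$, and put $\chi=\pi-x^2\ge0$. Adding $e_i$ raises $F$ by one if $i$ is frozen. Otherwise it freezes exactly the class of $i$. Hence
$$W_g=(q-1)\langle x\rangle,\qquad W_{gg}=(q-1)\langle(q-1)x^2+\chi\rangle,\qquad W_v=\tfrac{q-1}2\langle x^2+\chi-1/N\rangle .$$

In case (a), $W_v\le W_{gg}/(2a)$ and $W_g\ge0$. By the Itô–Tanaka formula, $W(|g+B(s)/\sqrt a|,v-s)$ is a submartingale. Integrability follows from $W\le e^{a(g+v)}$.

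In case (b), $x^2\ge2xy-y^2$ gives $W_v-yW_g\le\frac a2(y^2+1/N)W$. Integrate along $s\mapsto(g+(v-s)y,s)$. ∎

For $H=A+V_v$, set $\psi(g)=F(H)-F(A)+\varphi_H(g)$. Jensen's inequality gives $\mathbb Eq^{\psi(g)}\le W(g,v)$.

For $s\ge0$, say that $A$ has property $\mathcal P(L,s,\kappa)$ if
$$\varphi_A(g)\le L+\frac{(g-s)_+^2}{2\kappa}\qquad\text{for all }g\ge0 .$$

**Lemma 3.** *Suppose $A$ has $\mathcal P(L,s,\kappa)$, $q=1+a\in(1,2)$ and $q^2v<\kappa$. For each $g,\ell\ge0$,*
$$\psi(g)\le L+\frac{q\,(qg-s)_+^2}{2(\kappa-q^2v)}+\frac{2\ell}a$$
*except with probability at most $2(1-q^2v/\kappa)^{-1/2}e^{-\ell}$.*

*Proof.* Put $z=(qg-s)_+$. Lemmas 1 and 2(a) give
$$\mathbb Eq^{\psi(g)-L}\le\mathbb E\exp\frac{a(z+q|\xi|\sqrt{v/a})^2}{2\kappa}\le\frac2{\sqrt{1-q^2v/\kappa}}\exp\frac{az^2}{2(\kappa-q^2v)} .$$
Apply Markov's inequality and $\log q\ge a/q$. ∎

### B. Unit propagation

In a *Poisson system*, each $k$-set, $2\le k\le d$, occurs independently a Poisson$(w_k)$ number of times, where $w_k=\beta_kN/\binom Nk$. For random $A$, the function $\varphi_A$ averages over $U_g$ only.

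Delete $t$ columns and keep the rows with at least two remaining entries. This *residual* is a Poisson system on $N-t$ variables, with pair rate $w^{(t)}=\sum_kw_k\binom t{k-2}$. Define the drift and the *gap* by
$$D(t)=N\sum_{i<t}\Big[\frac1{N-i-1}-w^{(i)}\Big],\qquad \Delta=\min_{t\le N-2}\,[D(t+1)-D(t)]\le2 .$$

Fix $c_0>0$. Call the system *admissible* if $\Delta>0$ and $(N-t-1)(w^{(t)}-w_2)\le1-c_0$ for all $t$. Admissible systems have the following properties.

- The $\beta_k$ are bounded, as one sees at $t=\lfloor N/2\rfloor$.
- Residuals are admissible, with gap at least $\Delta(N-t)/N$.
- Adding $V_v$ lowers the gap by $v/N$. Removing all pairs makes it at least $c_0$.

In the rest of this section constants depend only on $d$ and $c_0$.

Run unit propagation on $A+U_g$. That is, repeatedly process a variable that is the only unprocessed one in some row, and raise $g$ when there is none. Let $\tau(g)$ be the number processed at level $g$. Only rows with at most one unprocessed variable are revealed. Given $\tau(g)=t$, the remaining rows therefore form the residual above [10]. The frozen variables of $A+U_g$ are the processed ones together with those frozen in the residual.

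After $t$ steps, each unprocessed variable has been exposed to a total hazard $g/N+\sum_{i<t}w^{(i)}$. Following Sellke [19], give the variables independent unit exponential thresholds. The $(t+1)$st smallest is $\sum_{i\le t}\omega_i/(N-i)$, with $\omega_i$ independent unit exponentials. Thus, jointly in $g$,
$$\tau(g)=\min\{t:G(t)>g\},\quad G=D+S,\quad S(t)=\omega_0+\sum_{i=1}^t\frac{N(\omega_i-1)}{N-i},\tag{7}$$
with $G(N)=\infty$.

Fix $\eta>0$ so small that $D(t_1)\ge4N$ at $t_1=\lfloor(1-\eta)N\rfloor$ for all admissible systems. Let $f_A$ be the largest mean number of frozen variables in a residual of $A$ with $t\le t_1$.

**Lemma 4.** *Let $A$ be admissible, with $D(t)\ge\alpha t-\Gamma$ for all $t$, where $0<\alpha\le3$ and $\Gamma\ge0$. For $0<\zeta\le\alpha/2$ and all $g$,*
$$Nx(A+U_g)\le\frac g{\alpha-\zeta}+\frac{2(\Gamma+Z)}\alpha+\rho(g),$$
*where $Z,\rho\ge0$, $\ \mathbb P(Z>z)\le e^{-c\zeta z}$ and $\mathbb E\rho(g)\le C+f_A$.*

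*Proof.* For $g>3N$ take $\rho=0$. Put $Z=\max_{t\le t_1}(-S(t)-\zeta t)_+$. Its tail bound holds because $e^{c\zeta(-S(t)-\zeta t)}$ is a supermartingale for $t\le t_1$.

If $1\le\tau(g)\le t_1$, then $G(\tau-1)\le g$, so $\tau\le1+(g+\Gamma+Z)/(\alpha-\zeta)$. When $\tau(g)\le t_1$, let $\rho$ be one plus the number frozen in the residual. Otherwise let $\rho=N$. For $g\le3N$ the latter case has probability at most $\mathbb P(S(t_1)\le-N)\le e^{-cN}$. ∎

### C. The mixed phase

**Proposition 5.** *There is $n_0$ such that every admissible $H$ with $n:=N\Delta^3\ge n_0$ satisfies*
$$\mathbb E\pi\le\frac C{\Delta N},\qquad N\,\mathbb Ex\le\frac C{\Delta^2},\qquad \mathbb EF\le C\log N,\qquad P_{SAT}\ge c\Delta^{1/4}.$$

*Proof. Step 1: a cavity inequality.* A sum of $j$ independent uniform unit vectors lies in the row space with probability equal to the $j$th moment of $N^{-1}\sum_i(-1)^{s_i}$, where $s$ is uniform in the kernel. For $j\ge2$ this is at most $\pi$.

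If variable 1 is frozen, some nonempty set of rows containing it has a sum which, with column 1 deleted, lies in the span of the rows avoiding it. Count these sets by the Mecke formula. Sets consisting of one pair contribute at most $Nw_2\,\mathbb Ex\le(1-\Delta/2)\mathbb Ex$. All other sets contribute at most $\sum_m(C^m/m!)\,\mathbb E\pi$. Hence
$$\Delta\,\mathbb Ex\le C\,\mathbb E\pi.\tag{8}$$

*Step 2: macroscopic classes.* For each $\eta_1>0$ we claim that $\mathbb P(\pi>\eta_1^2)\le C(\eta_1)/N$. By compactness it suffices to treat sequences along which $\beta$ converges. The limiting $\Psi$ is concave, analytic on $[0,1)$ and not identically zero, with $\Psi(0)=\Psi'(0)=0$. So it is negative on $(0,1]$, and for small $\zeta$ we have $\max(\Psi+\zeta z^2)\le\zeta\eta_1^2/4$.

By (1), $F(H+V_{2\zeta N})$ has mean at most $\zeta\eta_1^2N/3$. Its variance is $O(N)$, since one row changes it by at most one. If $\pi(H)>\eta_1^2$, it exceeds $\zeta\eta_1^2N/2$ with conditional probability at least $1/2$. Chebyshev's inequality proves the claim.

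*Step 3: a self-improving bound.* Fix $N_1$. Let $\mathcal R<\infty$ be the maximum of 1 and the supremum of $\Delta N\,\mathbb E\pi$ over admissible systems with $N\le N_1$ and $N\Delta^3\ge n_0$. Take such an $H$. We may assume $N\ge n_0\eta^{-4}c_0^{-3}$, since otherwise $\Delta N\,\mathbb E\pi\le Cn_0$.

Let $u\ge\eta^{-2}$. Lower the pair rate until the gap reaches $\Delta u^{3/4}$ or no pairs remain. Call the resulting system $A$ and its gap $\alpha$. Then $H=A+V_v$ with $v=(\alpha-\Delta)N$. Every residual of $A$ with $t\le t_1$ is in the class defining $\mathcal R$. So (8) gives $f_A\le C\mathcal R/\alpha^2$.

Apply Lemma 4 with $\Gamma=0$ and $\zeta=\Delta/4$. With bars denoting expectation given $A$,
$$\varphi_A(g)\le\frac{g^2}{2(\alpha-\Delta/4)N}+\frac{2g\bar Z}{\alpha N}+\frac1N\int_0^g\bar\rho .$$
Put $g_0=\alpha\sqrt{uN/\Delta}$. Property $\mathcal P(u,0,(\alpha-\Delta/2)N)$ holds if each of the last two terms is at most $u(1+g^2/g_0^2)/16$ for all $g$.

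The first condition fails only if $\bar Z\ge c\sqrt{u\Delta N}$. By a fourth moment bound this has probability at most $C(un)^{-2}$. Markov's inequality at the points $2^jg_0$, $j\ge0$, bounds the failure of the second by $C\mathcal R/(\alpha\sqrt{u\Delta N})$.

Now use Lemma 3 with $a=\Delta/(12\alpha)$, $\ell=u^{1/4}$ and $g=\sqrt{u\Delta N}$. Here $\kappa-q^2v\ge\Delta N/4$. We obtain $\varphi_H(g)\le28u$, except with probability $4u^{3/8}e^{-u^{1/4}}$. By (6) and $\alpha\ge\min(\Delta u^{3/4},c_0)$,
$$\mathbb P(\Delta N\pi>900u)\le Cu^{-2}+C\mathcal R\,n^{-1/2}u^{-5/4}+C\mathcal R\,(u\Delta N)^{-1/2}.$$
Integrate up to $u=\eta_1^2\Delta N$, and use Step 2 for larger values of $\pi$. This yields
$$\mathcal R\le C(n_0,\eta_1)+C\,(n_0^{-1/2}+\eta_1)\,\mathcal R,$$
where the last $C$ is independent of $n_0$ and $\eta_1$. For large $n_0$ and small $\eta_1$, the number $\mathcal R$ is bounded independently of $N_1$. With (8), this proves the first two assertions. Enlarge $n_0$ so that they also apply to all residuals of $H$ with $t\le t_1$.

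*Step 4: the exponent 1/4.* Start with the rows of length at least three, and let $F_0$ be their value of $F$. It is at most the number of rows spanned by the others, so $\mathbb EF_0\le CN\,\mathbb E\pi\le C$. Add the pairs continuously, and let $\pi_\alpha$ be the value of $\pi$ at gap $\alpha$. By (P),
$$\mathbb EF=\mathbb E(F_0+\Lambda),\qquad P_{SAT}=\mathbb E\,2^{-F_0}e^{-\Lambda/2},\qquad\Lambda=\frac12\int_{\alpha\ge\Delta}(N\pi_\alpha-1)\,d\alpha.\tag{9}$$
This proves the third assertion.

Put $n_\alpha=N\alpha^3$ and $\pi^*_\alpha=n_\alpha^{1/4}/(\alpha N)$. By Markov's inequality at dyadic values of $\alpha$, the decreasing event $\{\pi_\alpha\le\pi_\alpha^*\text{ for all }\alpha\ge\Delta\}$ has probability at least $1/2$ once $n_0$ is large.

Combine the first inequality of (6) with Lemma 4, taking $g=n_\alpha^{1/4}/\alpha$ and $\zeta=\alpha n_\alpha^{-1/8}$. Since $g\sqrt{\pi^*_\alpha}=n_\alpha^{-1/8}$,
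$$N\,\mathbb E\min(\pi_\alpha,\pi_\alpha^*)\le(1+Cn_\alpha^{-1/8})/\alpha .$$
The correspondingly truncated $\Lambda$ is increasing in the rows and has mean at most $\frac12\log(1/\Delta)+C$. The Harris and Jensen inequalities applied to (9) give $P_{SAT}\ge c\Delta^{1/4}$. ∎

## IV. Finite-size scaling

### A. The random potential

It suffices to prove Theorems 1 and 2 for Poisson systems. Outside probability $e^{-c\log^2N}$, the model of Section II lies between the Poisson systems with densities $(\beta_k\pm N^{-1/2}\log N)_+$. These shifts are $o(\delta^{r-1})$, and $F$ and $x$ are monotone.

Let $H_\sigma$ have the long rows specified by (3) and pair rate $1/(N-1)-\sigma N^{-4/3}$, so that $\sigma=\varepsilon N^{4/3}/(N-1)$. Put
$$K_*=N^{1/3}\delta,\qquad\theta_*=K_*^{-1/2}=N^{1/3}\delta^{r-1}.$$
We have $Nw^{(t)}=\beta''(t/N)+O(1/N)$. Conditions (2) and (3) therefore give the second admissibility condition for some $c_0$, and also
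$$D(t+1)-D(t)\ge\varepsilon-C\delta^{r-1}+c\,(t/N)^{r-1},\qquad D(t)=-N\Psi'(t/N)+O(1).\tag{10}$$
The first estimate holds for all $t$ and the second for $t\le N/2$.

Fix a large constant $\sigma_0\ge2$ and set $A=H_{\sigma_0}$. Proposition 5 applies to $A$ and to its residuals with $t\le t_1$. It also gives the lower bound of Theorem 1 for $\sigma\ge\sigma_0$. For $-C\theta_*\le\sigma\le\sigma_0$, write
$$H_\sigma=A+V_v,\qquad K=\min\{K_*,\max(1,\sigma_+^{-2})\},\qquad\theta=K^{-1/2}.$$
Then $|\sigma|\le C\theta$, and Theorem 1 asserts that $P_{SAT}=N^{-1/12}K^{-1/4}(\log N)^{O(1)}$.

**Units.** Unless stated otherwise, we now measure $g,G,D$ in units of $N^{1/3}$, and $v,\tau$ and numbers of variables in units of $N^{2/3}$. Accordingly $x$ and $\pi$ become $X=N^{1/3}x$ and $\Pi=N^{2/3}\pi$, and $v=\sigma_0-\sigma$. Lemmas 1–3 and (6) keep their form. The term $1/N$ in Lemma 2(b) contributes a factor at most $e^a$.

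**Lemma 6.** *For $M\ge1$, with probability at least $1-C/M$,*
$$\varphi_A(g)\le\frac{g^2}{2(v+\theta/5)}\qquad\text{for all }g\ge MK .$$

*Proof.* By (10), the drift of $A$ obeys
$$D(u)\ge(v+\sigma-C\theta_*)u+c\theta_*u\,(u/K_*)^{r-1}-1\ge(v+\theta/2)u-C'/\theta .$$
Indeed, either $\sigma-C\theta_*\ge\theta/2$, or $\theta$ and $\theta_*$ are comparable.

Apply Lemma 4 with $\zeta=\theta N^{-1/3}/4$. Since $v+\theta/2\ge c$, it bounds $\varphi_A(g)$ by $g^2/(2(v+\theta/4))$ plus an increasing random function with mean at most $Cg/\theta$. The available slack is $c\theta g^2$. Markov's inequality at the points $2^jMK$ finishes the proof. ∎

Put $R(t)=\sum_{k=3}^r\lambda_kt^k-bt^{r+1}$ and $Q(u)=K_*^{3/2}R(u/K_*)$.

**Lemma 7.** *Let $r\ge3$ and fix $M$. There is a coupling of $A$ and $Y$ with the following property. If $2\le T\le MK_*$ and $\log T\le\ell\le\log^2N$, then with probability at least $1-Ce^{-\ell}$, for all $u\le T$,*
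$$-\mathcal E(u)\le\varphi_A(\sigma_0u)-\tfrac12\sigma_0u^2-Y(u)-Q(u)\le\mathcal E(u)+\Xi_T .$$
*Here $\mathcal E(u)=C\ell^2(1+u)+o(\theta_*)u^2$, and $\Xi_T\ge0$ has mean at most $CT$.*

*Proof.* We may assume that $\ell$ is large. The Komlós–Major–Tusnády theorem [20] couples $\sum_{1\le i\le t}(1-\omega_i)$ with $N^{1/3}B(tN^{-2/3})$ to within $C\log^2N$ for all $t<N$. Bernstein's inequality bounds $|\sum_{i\le t}(\omega_i-1)i/(N-i)|$ by $C(t/N)(\sqrt t\log N+\log^2N)$ for all $t\le N/2$. Both statements, and $\omega_0\le\log^2N$, hold outside probability $Ce^{-\log^2N}$.

Outside probability $Ce^{-\ell}$ we also have $|B(u)-B(u')|\le C\sqrt{\ell(1+|u-u'|)}$ on $[0,4T+\ell^2]$. On this interval $t/N=O(\delta)$. So (7) and (10) give
$$G(u)=\sigma_0u-B(u)-Q'(u)+O(\ell)+o(\theta_*)u,\qquad |Q''|\le C\theta_*=o(1).$$
Let $G^*$ be the running maximum of $G$. It follows that
$$G^*(u)-G(u)\le C\ell+o(\theta_*)u,\qquad|G(u)-\sigma_0u|\le C(\ell+\sqrt{\ell u}).$$

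By (7),
$$\int_0^{\sigma_0u}\tau(h)\,dh=\max_w\int_0^w(\sigma_0u-G^*),$$
and for $u\le T+2$ the maximizer is at most $2u+C\ell$. For a lower bound take $w=u$. For an upper bound replace $G^*$ by $G$, and use
$$\int_u^w(\sigma_0u-G)\le-\tfrac12\sigma_0(w-u)^2+C|w-u|(\ell+\sqrt{\ell u})\le C\ell^2(1+u).$$
Thus $\int_0^{\sigma_0u}\tau$ equals $\frac12\sigma_0u^2+Y(u)+Q(u)$ to within $\mathcal E(u)$.

For $g\le\sigma_0T+2$, the difference $I(g)-\int_0^g\tau$ lies between 0 and its value $\Xi_T$ at the right endpoint. Its integrand counts the variables frozen in the residual. Proposition 5 therefore gives $\mathbb E\Xi_T\le CT$.

Finally, apply Lemma 1, given $A$, with $q=(j+1)/j$ and with $q=j/(j+1)$. Outside probability $2e^{-2\ell}$,
$$I(j)\le\varphi_A(j+1)+2\ell j,\qquad\varphi_A(j)\le I(j+1)+2\ell(j+1).$$
Take a union bound over integers $1\le j\le\sigma_0T+1$. By monotonicity,
$$I((g-2)_+)-C\ell(1+g)\le\varphi_A(g)\le I(g+2)+C\ell(1+g).$$
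The shifts by 2 are absorbed in $\mathcal E$. ∎

### B. Proof of Theorem 2

Here $K$ is comparable to $K_*$ and $\sigma=-(2\lambda_2+o(1))\theta_*$. Write $H=H_\sigma$. Fix $h\ge0$, put $g=hK_*^{1/2}$, and define
$$\mathcal M(h,\lambda_2)=\max_{t\ge0}\big[K_*^{-3/2}Y(K_*t)+ht+\lambda_2t^2+R(t)\big].$$
The law of $\mathcal M$ does not depend on $N$. We claim that
$$\psi(g)=K_*^{3/2}\big(\mathcal M(h,\lambda_2)+o_{\mathbb P}(1)\big).\tag{11}$$

Let $\Phi$ be the maximum of $\varphi_A(g')-(g'-g)^2/(2v)$ over $g\le g'\le\sigma_0MK_*$. For $u\le MK_*$,
$$\tfrac12\sigma_0u^2-\frac{(\sigma_0u-g)^2}{2v}=gu-\tfrac12\sigma u^2+O(K_*).$$
By Lemma 7, $K_*^{-3/2}\Phi-\mathcal M$ tends to zero in probability as $N\to\infty$ and then $M\to\infty$.

Condition on $A$ and take $a=1/K_*$. In Lemma 2(b), choose $y$ so that $q(g+vy)$ is the optimal $g'$. With Lemma 1 this gives $\mathbb E(1-a)^{\psi(g)}\le Ce^{-a\Phi}$.

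In the other direction, Lemma 2(a), Lemma 1 and $\mathbb Ee^{(1-a)\xi^2/2}=a^{-1/2}$ give
$$\mathbb E(1+a)^{\psi(g)}\le a^{-1/2}\exp\Big(a\sup_{z\ge0}\Big[\varphi_A\big((1+a)(g+z)\big)-\frac{(1-a)z^2}{2v}\Big]\Big).$$
Put $g'=(1+a)(g+z)$. If $g'\le\sigma_0MK_*$, the bracket is at most $\Phi+O(K_*)$. For larger $g'$, on the event of Lemma 6 it is at most $Cgg'-c\theta_*g'^2$, which is negative for large $M$. Markov's inequality in both directions proves (11).

Since $\mathbb EF(A)=O(\log N)$ and $K_*^{3/2}=N\delta^{r+1}$, the case $h=0$ gives the limit of $F$.

Let $t_*$ be the maximizer at $h=0$. By uniqueness, the right derivative of $\mathcal M$ in $h$ is $t_*$, and its derivative in $\lambda_2$ is $t_*^2$. Now
$$gX(H)\le\varphi_H(g)=\psi(g)-\psi(0).$$
Letting $h\downarrow0$ in (11) gives $X(H)/K_*\le t_*+o_{\mathbb P}(1)$.

Next compare the parameters $\lambda_2-h'$ and $\lambda_2$, using the same $A$. By (P), the increase of $F$ is conditionally Poisson with mean at most $h'\theta_*\Pi(H)$. Letting $h'\downarrow0$ in (11) gives $\Pi(H)/K_*^2\ge t_*^2-o_{\mathbb P}(1)$. The second inequality of (6) then shows that some class has at least $(t_*-o_{\mathbb P}(1))\delta N$ variables.

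It remains to freeze this class. Remove triples of total intensity $\delta^{-3}\log N=o(N\delta^{r-2})$, obtaining a system $H^-$ that still satisfies (3). Apply the above to $H^-$, and call its maximizer $t_*^-$. When the triples are restored, a given class of size at least $c\delta N$ contains one of them with probability tending to one. That triple freezes the class.

Thus $x(H)/\delta\ge t_*^--o_{\mathbb P}(1)$. Our upper bound for $x(H)/\delta$ has the same law as $t_*^-$, so $x(H)/\delta-t_*^-\to0$ in probability. Likewise $F(H)\ge F(H^-)$, and the two have the same rescaled limit, so their rescaled difference tends to zero. This proves joint convergence. ∎

### C. Upper bounds in Theorem 1

*Step 1: short loops.* This step uses the original units. Let $\mathcal G$ be any event determined by the row space of $H_\sigma$. We claim that
$$\mathbb E[2^{-F(H_\sigma)};\mathcal G]\le C\max(\varepsilon,N^{-1/3}\log^2N)^{1/4}\,\mathbb P(\mathcal G)+e^{-\log^2N}.\tag{12}$$

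Consider the pairs alone, at rate $1/(N-1)-\alpha/N$, where $N^{-1/3}\log^2N\le\alpha\le1$. Put $\zeta=1/\log N$, $t=\lfloor\zeta\alpha N\rfloor$ and $g=(1+2\zeta)\alpha t$. For $i\le t$ we have $D(i)\le\alpha t+t^2/N$. So (7) and Bernstein's inequality give
$$\mathbb P(\tau(g)\le t)\le e^{-c\zeta^2\alpha^2t}\le e^{-c\log^3N}.$$
Given the graph, the mean of $\tau(g)$ is at most $gN\pi$. Hence $N\pi\le(1-\zeta)t/g$ would give $\tau(g)\le t$ with conditional probability at least $\zeta$.

Use a geometric grid of ratio $1+\zeta$ and monotonicity. Outside probability $e^{-\log^2N}$, we get $N\pi\ge(1-C\zeta)/\alpha$ for all these $\alpha$. Longer rows only increase $\pi$. Now add the pairs continuously and condition on the trajectory of the row space, as in (9). This proves (12).

Taking $\mathcal G$ certain proves the upper bound when $r=2$ or $\sigma\ge1$.

*Step 2: persistence.* Return to scaled units, and let $r\ge3$ and $\sigma\le1$. Use Lemmas 1 and 2(b) with $g=0$, $a=1/(2+u)$ and $qvy=\sigma_0u$. For every $u\ge0$,
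$$\mathbb E\big[2^{F(A)-F(H_\sigma)}\mid A\big]\le\exp\Big(a\big[\tfrac12\sigma_0u^2+C\theta u^2+C(1+u)-\varphi_A(\sigma_0u)\big]\Big).$$
The left side is thus at most $e^{-\log^2N}$ outside the event
$$\mathcal G=\{\varphi_A(\sigma_0u)\le\tfrac12\sigma_0u^2+C\theta u^2+C(1+u)\log^2N\ \text{ for all }u\}.$$
By (12) applied to $A$, it suffices to show that $\mathbb P(\mathcal G)\le K^{-1/4}(\log N)^C$. We may assume $K\ge\log^{12}N$.

Put $T=K/\log^2N$ and $L=C\log^4N$. By Lemma 7, outside probability $Ce^{-\log^2N}$ the event $\mathcal G$ implies
$$Y(u)\le L(1+u)+C\theta u^2\quad\text{on }[0,T].$$
The Cameron–Martin formula removes the quadratic term. Its density is bounded on $\{|B(T)|\le1/\theta\}$, whose complement has probability at most $e^{-c\log^2N}$.

With probability bounded below, $Y\le L^3$ on $[0,L^2]$, $Y(L^2)\le0$ and $B(L^2)\le-L$. The Markov property and (5) therefore give
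$$\mathbb P\big(Y(u)\le L(1+u)\text{ on }[0,T]\big)\le C\,\mathbb P\big(Y\le L^3\text{ on }[0,T+L^2]\big)\le C(L^2/T)^{1/4},$$
as required.

*Step 3: above the window.* Use the original units. Put $t=\lfloor\delta N\rfloor$, $y=t/N$ and $g_0=\sqrt t\log^2N$. For $H_0$, (10) gives $D\le C\sqrt t$ on $[0,t]$. By (7), $x(H_0+U_{g_0})\ge y$ outside probability $e^{-c\log^4N}$.

Take $v=4g_0/y$ and $a=\log^2N/(4g_0y)\le1/2$. Lemma 2(b) and (P) give
$$P_{SAT}(H_0+V_v)\le e^{2ag_0y+1}\big(e^{-3ag_0y}+e^{-c\log^4N}\big)\le e^{-c\log^2N}.$$
Since $v/N=(4+o(1))\delta^{r-1}\log^2N$, the last assertion of Theorem 1 follows by monotonicity.

### D. The lower bound in Theorem 1

Fix $M$ so that the decreasing event of Lemma 6 has probability at least $1/2$. Let $K_0$ be a large constant.

Suppose first that $K\le K_0$. On that event $A$ has $\mathcal P(C,0,v+\theta/5)$. By Lemma 3 with $g=0$ and a small fixed $a$, we then have $F(H_\sigma)-F(A)\le C$ with conditional probability at least $1/2$. The Harris inequality and Proposition 5 give
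$$P_{SAT}(H_\sigma)\ge c\,P_{SAT}(A)\ge cN^{-1/12}.\tag{13}$$
This covers $r=2$. Now let $K>K_0$. All losses below depend on $K$ alone, which will allow an iteration.

*Step 1: a negative potential on all scales.* Put $s=\log^3K$, $T_0=s^4$ and
$$T_{j+1}=\min\big\{T_j^{1.1},\,2T_j^{3/4}(MK)^{1/4}\big\}.$$
Stop at the first $T_J\ge MK$. Then $T_J\le2MK$ and $J=O(\log\log K)$. Also $sT_{j+1}+\theta T_{j+1}^2\le CT_j^{3/2}$.

For a large constant $C_1$, let $\mathcal G_j$ be the decreasing event
$$\varphi_A(\sigma_0u)\le\tfrac12\sigma_0u^2-C_1T_j^{3/2}\qquad\text{for }T_j\le u\le T_{j+1}.$$
By (5) and the Markov property at time $T_j$, for any fixed $C_2$,
$$\mathbb P\big(Y\le-C_2T_j^{3/2}\text{ on }[T_j,T_{j+1}]\big)\ge c\,(T_j/T_{j+1})^{1/4}\ge c\,T_j^{-1/40}.$$
Apply Lemma 7 with $T=T_{j+1}$ and $\ell=\log T$. Its error terms and $|Q|$ are at most $CT_j^{3/2}$, except with probability $CT_j^{-0.4}$. Hence $\mathbb P(\mathcal G_j)\ge c(T_j/T_{j+1})^{1/4}$.

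By the Harris inequality, all the $\mathcal G_j$ and the event of Lemma 6 hold together with probability at least $K^{-1/4}(\log K)^{-C}$. They imply
$$\mathcal P\big(\tfrac12\sigma_0T_0^2,\ s,\ v+\theta/10\big).\tag{14}$$
For $u\le T_0$ this follows by monotonicity. On $[T_0,T_J]$ it follows from
$$\frac{(\sigma_0u-s)^2}{2(v+\theta/10)}\ge\tfrac12\sigma_0u^2-C(su+\theta u^2).$$
Beyond $T_J$ it follows from Lemma 6, because $s/K$ is much smaller than $\theta$.

*Step 2: transport to the critical density.* Suppose a system has $\mathcal P(L,s',\kappa)$, with $20\le s'\le K^2$ and $\theta/20\le\kappa\le2\sigma_0$. Add $V_{v'}$ with $v'\le\kappa/2$. We claim that, outside probability $CK^{-3}$, the new system has
$$\mathcal P\big(L+12s'\log K,\ \ s'-C\log K,\ \ \kappa-v'-CK^{-2}\big).\tag{15}$$

At each integer $g\ge0$ apply Lemma 3 with
$$z=(g-s'+1)_+,\qquad 1/a=\max\{s',\min(z,K^2)\},\qquad\ell=5\log K+g/K^2 .$$
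The failure probabilities sum to at most $CK^{-3}$. We have
$$(qg-s')_+\le qz,\qquad \kappa-q^2v'\ge(1-3a)(\kappa-v'),\qquad az^2\le z+z^2/K^2,$$
and $\ell/a\le6(s'+z)\log K$. Thus
$$\psi(g)\le L+12s'\log K+(1+CK^{-2})\,\frac{z^2+Cz\log K}{2(\kappa-v')}.$$
Complete the square, and use monotonicity between integers. This proves (15).

Starting from (14), repeatedly add half of the pair intensity still missing from $H_\sigma$. When at most $\theta/40$ remains, add it all. There are $O(\log K)$ steps. Throughout, $\kappa$ exceeds the missing intensity by at least $\theta/20$, and the shift stays above $s/2$.

With conditional probability at least $1/2$, we end with $\varphi_{H_\sigma}(1)\le(\log K)^{25}$. Put $L_1=(\log K)^{60}$. By (6),
$$\mathbb P\big(\Pi(H_\sigma)\le L_1\big)\ge K^{-1/4}(\log K)^{-C}.$$

*Step 3: from small classes to satisfiability.* Obtain $H_\sigma$ from $H_{\sigma+1/L_1}$ by adding pairs. On the decreasing event $\{\Pi(H_\sigma)\le L_1\}$, the Poisson mean in (P) is at most $1/2$. The Harris inequality gives
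$$P_{SAT}(H_\sigma)\ge e^{-1/4}\,K^{-1/4}(\log K)^{-C}\,P_{SAT}(H_{\sigma+1/L_1}).$$

Since $|\sigma|\le C\theta$, the new parameter lies in $[1/(2L_1),1]$. Its scale $K'$ satisfies $K'\le4L_1^2\le\sqrt K$. Iterate until (13) applies. Each later step costs at most the reciprocal of its scale, and each scale is at most the square root of the previous one. The later factors therefore have product at least $K'^{-2}$. We conclude that
$$P_{SAT}(H_\sigma)\ge cN^{-1/12}K^{-1/4}(\log K)^{-C}.$$
This completes the proof of Theorem 1. ∎

### E. Proof of Theorem 3

We return to fixed numbers of equations and the original units. Couple the systems increasingly in $m$, and write $F(m)$.

When $2\gamma(1-p)=1$ we have $\beta_3>1/6$, so $\Psi$ is positive just to the right of zero. Hence we can fix $\gamma_1>\gamma_c$ with $2\gamma_1(1-p)<1$. This is also possible for $p=1$.

*Small hyper-loops.* Take $m=\lfloor\gamma_1N\rfloor$. In a hyper-loop with $i$ pairs and $j$ triples, the $n=2i+3j$ occurrences of variables can be matched into equal pairs. The expected number of such hyper-loops is at most
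$$C\,\frac{(\beta_2N)^i(\beta_3N)^j}{i!\,j!}\,\frac{(n-1)!!}{N^{n/2}}\le C(2\beta_2)^i\,\frac{(\beta_3n^{3/2}N^{-1/2})^j}{j!}.$$
Use $y^j/j!\le2^{-j}e^{2y}$. For $i+j\le\eta_2N$ with $\eta_2$ small, the bound is at most $Ce^{-cn}$. Each term with $j\ge1$ tends to zero. So, with probability tending to one, every hyper-loop of at most $\eta_2N$ rows consists of pairs.

Let $m_*$ be the first $m$ at which a larger hyper-loop exists. For $m<m_*$ and $m\le\gamma_1N$, the number $F(m)$ then counts independent cycles of a subcritical random graph. It is bounded in probability.

*Growth after $m_*$.* Given the system with $m+k\le\gamma_1N$ rows, we recover the one with $m$ rows by deleting uniformly chosen rows of each type. A hyper-loop of more than $\eta_2N$ rows survives with probability at most $Ce^{-c'k}$. There are $2^{F(m+k)}$ hyper-loops. Hence
$$\mathbb P\big(m_*\le m,\ F(m+k)\le ck\big)\le Ce^{-ck}.\tag{16}$$
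Together with (1), these facts give $m_*/N\to\gamma_c$ in probability. Let $m_N$ be a median of $m_*$.

Suppose that $\mathbb P(m_*\le m)$ and $\mathbb P(m_*>m+k)$ are both at least a fixed $\zeta>0$, with $k\ge\sqrt N$. Then $F(m+k)$ exceeds $ck$ with probability at least $\zeta/2$, and is below $ck/2$ with probability at least $\zeta/2$. Its variance is $O(N)$ by the Efron–Stein inequality. Thus $k\le C(\zeta)\sqrt N$, and $(m_*-m_N)/\sqrt N$ is tight.

Now (16) gives $P_N(m_N+k_N)\to0$. Put $y=2\gamma_c(1-p)$. Just below the window, the number of cycles is asymptotically Poisson with mean $\sum_{j\ge2}y^j/(2j)$. Therefore
$$P_N(m_N-k_N)\to P_0=(1-y)^{1/4}e^{y/4}.$$
This is the formula of [1], with repeated pairs included.

*The slope.* We adapt Wilson's idea [4]. Suppose equation $m+1$ has length $k$. Into the system with $m$ rows, insert a uniform $k$-set of unused variables, at a uniform position among the rows of length $k$. This leaves $F$ unchanged. It is possible outside an exponentially unlikely event.

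Relative to the law of the system with $m+1$ rows, the result has density
$$\frac{j}{m_k}\binom Nk\Big/\binom{n'+k}k .$$
Here $m_k$ is the number of rows of length $k$, $j$ counts those that meet no other row, and $n'$ is the number of unused variables.

Both $j$ and $n'$ have variance $O(N)$. Also $\mathbb Ej/m_k=e^{-k\beta'(1)}+O(1/N)$ and $\mathbb En'/N=e^{-\beta'(1)}+O(1/N)$. The two laws are therefore within $CN^{-1/2}$ in total variation. ∎

## V. Conclusions and perspectives

The (2+p) model has three window exponents, and the intermediate one belongs to the single point $p=1/4$. In (4) the composition enters through $(p-\frac14)N^{1/5}$. This suggests a crossover size of order $(p-\frac14)^{-5}$, which would explain the intermediate exponents measured in [1]. We offer that explanation as an interpretation, not a theorem.

The variational formula behind (11) is the Hopf–Lax formula for the inviscid Burgers equation with Brownian initial velocity, whose shocks were studied by Sinai [21]. The density of pairs plays the role of time, and the frozen fraction that of velocity.

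Three questions remain open. We have not removed the logarithms in Theorem 1, so a scaling function for $N^{7/60}P_{SAT}$ is not established. Theorem 3 gives the width of the window, but neither its shape nor its center to precision $\sqrt N$. Finally, condition (2) excludes mixtures whose potential $\Psi$ is negative without being concave.
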